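\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,bm,array,cite}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\ul}{\underline}
\newcommand{\ol}{\overline}
\newcommand{\hbx}{\hat{\mathbf{x}}}
\newcommand{\tbx}{\tilde{\mathbf{x}}}
\newcommand{\hbP}{\hat{\mathbf{P}}}
\newcommand{\E}{\mathbb{E}}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\bh{\mathbf{h}}
\def\bn{\mathbf{n}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\bw{\mathbf{w}} \def\bx{\mathbf{x}} \def\bz{\mathbf{z}}
\def\bA{\mathbf{A}} \def\bB{\mathbf{B}} \def\bC{\mathbf{C}}
\def\bF{\mathbf{F}} \def\bH{\mathbf{H}} \def\bI{\mathbf{I}}
\def\bM{\mathbf{M}} \def\bP{\mathbf{P}} \def\bQ{\mathbf{Q}}
\def\bS{\mathbf{S}}
\def\cH{\mathcal{H}} \def\cR{\mathcal{R}} \def\cV{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Stability Proof for Linearized Distributed Tracking with Fading Channels under Bounded Covariance}
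\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the stability of DUKF-Fc, the distributed unscented Kalman filter for fading channels of Tang, Liu, Zhang, Zheng and Dong. For the linearized recursion that they analyze, with bounded coefficients and noise of bounded second moment, we show that an upper bound on the filter covariance makes the estimation error exponentially bounded in mean square. The proof is one induction based on the Cauchy--Schwarz inequality. It uses none of their five lemmas, and it removes their hypotheses on noise correlation, primitivity and Perron--Frobenius eigenvectors. The covariance bound is proved in a few lines when the measurement matrices are square or the dynamics are strictly contractive. Outside these cases some further hypothesis is necessary: an example shows that the original statement fails there.
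\end{abstract}

\begin{IEEEkeywords}
distributed state estimation, diffusion Kalman filter, channel fading, mean-square boundedness, ellipsoidal bounds.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{ sensor} network can track a target without a fusion center if every node runs a Kalman-type filter and averages its result with those of its neighbors. Over a fading channel, the measurements are scaled by imperfectly known gains and some packets are lost. Both the filter gains and the averaging weights then become random, which complicates the study of stability.

Tang \emph{et al.} \cite{tang} designed a distributed unscented Kalman filter, DUKF-Fc, for this setting. Their main result \cite[Theorem~2]{tang} asserts that its error is exponentially bounded in mean square if every weight matrix is primitive and the Perron--Frobenius left eigenvector changes slowly enough. The proof derives two-sided covariance bounds, forms a Lyapunov function weighted by that eigenvector, and estimates three parts of its conditional expectation. Five lemmas are quoted along the way, including the stochastic stability lemma of \cite{reif}.

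Related filters have been treated by three methods. Lyapunov arguments of the above kind appear in \cite{bc16,li,chen}. A second method shows that the filter covariance dominates the true error covariance \cite{bc14}; in \cite{hu} it was applied to covariance intersection (CI) over time-varying graphs that need not be connected. It relies on gains that are independent of the noise, so it does not apply directly to DUKF-Fc, whose gains depend on past estimates and on the channel estimation error. The third method, which is closest to ours, works along sample paths \cite{guo}. In \cite{xie} it was used for a CI filter with a random-walk state and a balanced, strongly connected graph, by bounding products of network-wide matrices.

In this paper we show that the error of every node lies in that node's covariance ellipsoid, dilated by one radius common to the whole network. A local Kalman step multiplies the radius by a constant smaller than one and adds a noise term. Averaging does not increase it. The weights therefore drop out of the analysis, and an expectation is taken only in the last step. The ingredients are classical. Error ellipsoids come from set-membership estimation \cite{schweppe}, and measuring a network by its worst node is the idea of the block maximum norm \cite{tys}. Our covariance identity is the Joseph form of the Kalman update, and the contraction factor is the one found in \cite{tang}.

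Three points fix the scope of the result. First, like the proof in \cite{tang}, ours concerns a linearized recursion. Second, like that proof, it needs a bound on the second moment of the actual measurement noise. Third, the main theorem of \cite{tang} is stated in terms of a covariance upper bound, which is claimed there for all measurement dimensions. We prove this bound for square measurement matrices and for strictly contractive dynamics, and we prove the main theorem whenever the bound holds. In the remaining cases, neither the bound nor the theorem follows from the assumptions of \cite{tang}.

Sections II and III recall the model and the filter. Section IV contains the proofs, Section V gives two counterexamples, and Section VI concludes. We use the following notation:

\smallskip
\noindent\begin{tabular}{>{\raggedright\arraybackslash}m{1.4cm}>{\raggedright\arraybackslash}m{6.5cm}}
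$\bA \preceq \bB$ & $\bB-\bA$ is positive semi-definite \\
$\|\cdot\|$ & Euclidean norm, or the induced matrix norm \\
$\|\ba\|_{\bP}$ & $(\ba^{\tp}\bP\ba)^{1/2}$ \\
$\bI_n$ & Identity matrix of order $n$ \\
$\E\{\cdot\}$ & Expectation
\end{tabular}

\section{Problem Formulation}

\subsection{Communication Graph}

The nodes form the set $\cV=\{1,\ldots,N\}$. We put $\gamma^{ji}_k=1$ if the measurement of node $j$ reaches node $i$ at time $k$, and $\gamma^{ji}_k=0$ if the link is absent or the packet is lost. The weight that node $i$ gives to the local estimate of node $j$ is $\bC_k^{(i,j)}$.

\subsection{System Dynamics}

The target state $\bx_k\in\mathbb{R}^n$ obeys
\begin{equation}
\bx_{k+1}=\bF_k\bx_k+\bw_k, \label{state}
\end{equation}
where $\bw_k$ has zero mean and covariance $\bQ_k$. Node $i$ senses $\bh^i_k(\bx_k)+\bv^i_k\in\mathbb{R}^m$, where $\bv^i_k$ is the sensor noise.

\subsection{Effects of Channel Fading}

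The channel multiplies the sensed value by a coefficient $\vartheta^i_k$ and adds a noise $\bn^i_k$. The node knows only $\hat\vartheta^i_k=(1+\varepsilon^i_k)\vartheta^i_k$, where $|\varepsilon^i_k|\le\ol\Delta_\varepsilon<1$. It thus receives $\bz^i_k=\hat\vartheta^i_k\bh^i_k(\bx_k)+\nu^i_k$, with
\[
\nu^i_k=\vartheta^i_k\bv^i_k+\bn^i_k-\varepsilon^i_k\vartheta^i_k\bh^i_k(\bx_k).
\]
Following \cite[(34), (38)]{tang}, we work with the linearized model
\begin{equation}
\bz^i_k=\cH^i_k\bx_k+\nu^i_k,\qquad \cH^i_k=\hat\vartheta^i_k\bm{\beta}^i_k\bH^i_k. \label{meas}
\end{equation}
Here $\bH^i_k$ is the Jacobian of $\bh^i_k$ at the predicted state, and the diagonal matrix $\bm{\beta}^i_k$ accounts for the linearization error.

\section{The Distributed Filter under Channel Fading}

This section recalls the recursion analyzed in \cite[(30), (31), (35), (40)--(43)]{tang}. We need only the following property of the network.

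\begin{assumption}\label{a1}
For all $i$ and $k$, $\gamma^{ii}_k=1$, and $\bC_k$ has nonnegative entries and unit row sums.
\end{assumption}

Node $i$ starts from an estimate $\hbx^i_{0|0}$ and a fixed matrix $\hbP^i_{0|0}=\bP_0\succeq0$. For $k\ge1$, its prediction is
\begin{align}
\hbx^i_{k|k-1}&=\bF_{k-1}\hbx^i_{k-1|k-1}, \label{predx}\\
\hbP^i_{k|k-1}&=\bF_{k-1}\hbP^i_{k-1|k-1}\bF^{\tp}_{k-1}+\bQ_{k-1}. \label{predP}
\end{align}
Let $\cR^j_k$ be the filter's estimate of the covariance of $\nu^j_k$, and put $\bS^i_k=\sum_{j}\gamma^{ji}_k\cH^{j\tp}_k(\cR^j_k)^{-1}\cH^j_k$. The local estimate is
\begin{align}
\hbP^i_{k|k,l}&=\big((\hbP^i_{k|k-1})^{-1}+\bS^i_k\big)^{-1}, \label{locP}\\
\hbx^i_{k|k,l}&=\hbx^i_{k|k-1}+\hbP^i_{k|k,l}\sum_{j}\gamma^{ji}_k\cH^{j\tp}_k(\cR^j_k)^{-1}\notag\\
&\hspace{2.6cm}\times(\bz^j_k-\cH^j_k\hbx^i_{k|k-1}). \label{locx}
\end{align}
Diffusion then gives the global estimate
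\begin{equation}
\hbx^i_{k|k}=\sum_j\bC^{(i,j)}_k\hbx^j_{k|k,l},\quad
\hbP^i_{k|k}=\sum_j\bC^{(i,j)}_k\hbP^j_{k|k,l}. \label{diff}
\end{equation}
A tilde marks an error, as in $\tbx^i_{k|k}=\bx_k-\hbx^i_{k|k}$, and we write
\[
e_k=\max_{i\in\cV}\|\tbx^i_{k|k}\|.
\]

\section{Performance Analysis}

We first bound the covariance and then the error. The quantities $\cH^i_k$, $\cR^i_k$, $\gamma^{ji}_k$ and $\bC_k$ may be random and may depend on the noise in any way. Inequalities between random quantities are meant almost surely.

\begin{assumption}\label{a2}
There are positive constants such that, at all nodes and times,
\begin{align*}
&\bF_k\bF_k^{\tp}\preceq\ol f^2\bI_n, && \ul q\bI_n\preceq\bQ_k\preceq\ol q\bI_n,\\
&\ul g^2\bI_m\preceq\cH^i_k\cH^{i\tp}_k\preceq\ol g^2\bI_m, && \ul r\bI_m\preceq\cR^i_k\preceq\ol r\bI_m.
\end{align*}
\end{assumption}

\begin{assumption}\label{a3}
At all nodes and times, $\E\{\|\bw_k\|^2\}\le n\ol q$ and $\E\{\|\nu^i_k\|^2\}\le m\ol r$.
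\end{assumption}

Assumption~\ref{a2} forces $m\le n$. It follows from \cite[Assumption~3]{tang}, in the notation used there, with
\[
\ul g=(1-\ol\Delta_\varepsilon)\,\ul\vartheta\,\ul\beta\,\ul h,\qquad
\ol g=(1+\ol\Delta_\varepsilon)\,\ol\vartheta\,\ol\beta\,\ol h.
\]
Assumption~\ref{a3} records the noise bounds used in \cite[(69), (70)]{tang}. In that paper the bound $\ol r$ is displayed for the estimated covariance $\cR^i_k$, but it is also applied to the actual noise $\nu^i_k$. We state the two uses separately.

\begin{theorem}\label{t1}
Under Assumptions~\ref{a1}--\ref{a2}, the recursion \eqref{predx}--\eqref{diff} satisfies $\hbP^i_{k|k}\succeq\ul p\bI_n$ for all $i$ and $k\ge1$, where $\ul p=(\ul q^{-1}+N\ol g^2/\ul r)^{-1}$. If $m=n$ or $\ol f<1$, then also
\begin{equation}
\hbP^i_{k|k}\preceq\ol p\bI_n\quad\text{for all } i\in\cV,\ k\ge1. \label{upper}
\end{equation}
One may take $\ol p=\ol r/\ul g^2$ when $m=n$, and $\ol p=\max\{\|\bP_0\|,\ol q/(1-\ol f^2)\}$ when $\ol f<1$.
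\end{theorem}

\textit{Proof:} Averaging preserves these bounds, so it suffices to check them for $\hbP^i_{k|k,l}$. The lower bound follows from \eqref{locP}, since $\hbP^i_{k|k-1}\succeq\ul q\bI_n$ and $\bS^i_k\preceq(N\ol g^2/\ul r)\bI_n$. If $m=n$, then $\cH^{i\tp}_k\cH^i_k$ has the same eigenvalues as $\cH^i_k\cH^{i\tp}_k$. The term $j=i$ alone then gives $\bS^i_k\succeq(\ul g^2/\ol r)\bI_n$, and \eqref{locP} gives the upper bound. If $\ol f<1$, induction gives
\[
\hbP^i_{k|k,l}\preceq\hbP^i_{k|k-1}\preceq(\ol f^2\ol p+\ol q)\bI_n\preceq\ol p\bI_n. \tag*{$\blacksquare$}
\]

The constant $\ul p$ is that of \cite[(47)]{tang}, and it is not needed below. For $m=n$, our $\ol p$ is at most that of \cite[(48)]{tang}.

\begin{theorem}\label{t2}
Consider \eqref{state}--\eqref{diff} under Assumptions~\ref{a1}--\ref{a3}. Suppose that \eqref{upper} holds for a constant $\ol p$, which is automatic if $m=n$ or $\ol f<1$. Put $\eta=\ol f^2\ol p/(\ul q+\ol f^2\ol p)<1$. Then the error is exponentially bounded in mean square: for all $k\ge1$,
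\begin{equation}
\E\{e_k^2\}\le\frac{2\eta^k}{1-\eta}\E\{e_0^2\}
+\frac{2\ol p}{(1-\sqrt\eta)^2}\Big(\frac{n\ol q}{\ul q}+\frac{Nm\ol r}{\ul r}\Big). \label{main}
\end{equation}
\end{theorem}

\textit{Proof:} Fix a sample path. Define the noise size $d_k\ge0$ and the radius $\rho_k$ by
\begin{gather*}
d_k^2=\|\bw_{k-1}\|^2/\ul q+\sum_{s\in\cV}\|\nu^s_k\|^2/\ul r,\\
\rho_0=\ol f e_0/(\eta\ul q)^{1/2},\qquad \rho_k=\sqrt\eta\,\rho_{k-1}+d_k.
\end{gather*}
We show by induction on $k\ge1$ that
\begin{equation}
|\ba^{\tp}\tbx^i_{k|k}|\le\rho_k\|\ba\|_{\hbP^i_{k|k}}
\quad\text{for all }\ba\in\mathbb{R}^n,\ i\in\cV. \label{claim}
\end{equation}

Fix $\ba$ and a node $j$. Abbreviate $\bF=\bF_{k-1}$, $\bM=\hbP^j_{k|k-1}$ and $\bP=\hbP^j_{k|k,l}$, and set
\[
\bb=\bM^{-1}\bP\ba,\qquad \bu_s=\gamma^{sj}_k(\cR^s_k)^{-1}\cH^s_k\bP\ba.
\]
By \eqref{locP}, $\bI_n-\bP\bS^j_k=\bP\bM^{-1}$ and $\bP=\bP(\bM^{-1}+\bS^j_k)\bP$. Using the first identity in \eqref{locx} and evaluating the second at $\ba$, we get
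\begin{align}
\ba^{\tp}\tbx^j_{k|k,l}&=\bb^{\tp}\bF\tbx^j_{k-1|k-1}+\Big(\bb^{\tp}\bw_{k-1}-\sum_s\bu_s^{\tp}\nu^s_k\Big), \label{err}\\
\|\ba\|^2_{\bP}&=\|\bb\|^2_{\bM}+\sum_s\|\bu_s\|^2_{\cR^s_k}. \label{joseph}
\end{align}

Since $\bM\succeq\ul q\bI_n$ and $\cR^s_k\succeq\ul r\bI_m$, the Cauchy--Schwarz inequality and \eqref{joseph} bound the absolute value of the bracket in \eqref{err} by
\[
d_k\Big(\ul q\|\bb\|^2+\ul r\sum_s\|\bu_s\|^2\Big)^{1/2}\le d_k\|\ba\|_{\bP}.
\]

For the other term, first let $k\ge2$. By \eqref{upper} and the choice of $\eta$, we have $(1-\eta)\bF\hbP^j_{k-1|k-1}\bF^{\tp}\preceq\eta\ul q\bI_n\preceq\eta\bQ_{k-1}$, that is, $\bF\hbP^j_{k-1|k-1}\bF^{\tp}\preceq\eta\bM$. The induction hypothesis, applied to the vector $\bF^{\tp}\bb$, therefore gives
\begin{equation}
|\bb^{\tp}\bF\tbx^j_{k-1|k-1}|\le\sqrt\eta\,\rho_{k-1}\|\bb\|_{\bM}. \label{memory}
\end{equation}
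For $k=1$, \eqref{memory} holds by the choice of $\rho_0$, because its left side is at most $\ol f e_0\|\bb\|$ and $\bM\succeq\ul q\bI_n$.

As $\|\bb\|_{\bM}\le\|\ba\|_{\bP}$ by \eqref{joseph}, the two bounds add up to $|\ba^{\tp}\tbx^j_{k|k,l}|\le\rho_k\|\ba\|_{\bP}$. This holds at every node $j$, so \eqref{diff} and the concavity of the square root yield
\[
|\ba^{\tp}\tbx^i_{k|k}|\le\rho_k\sum_j\bC^{(i,j)}_k\|\ba\|_{\hbP^j_{k|k,l}}\le\rho_k\|\ba\|_{\hbP^i_{k|k}}.
\]
This proves \eqref{claim}.

Taking $\ba=\tbx^i_{k|k}$ in \eqref{claim} and using \eqref{upper} gives $e_k\le\sqrt{\ol p}\,\rho_k$. Since $\ol p\rho_0^2=e_0^2/(1-\eta)$, this reads
\begin{equation}
e_k\le\frac{\eta^{k/2}e_0}{\sqrt{1-\eta}}+\sqrt{\ol p}\sum_{t=1}^k\eta^{(k-t)/2}d_t. \label{path}
\end{equation}
Finally, $\E\{d_t^2\}\le n\ol q/\ul q+Nm\ol r/\ul r$ by Assumption~\ref{a3}. The triangle inequality in $L^2$, followed by $(x+y)^2\le2x^2+2y^2$, turns \eqref{path} into \eqref{main}. \hfill$\blacksquare$

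\begin{remark}
The squared norm of the stacked error of all nodes lies between $e_k^2$ and $Ne_k^2$, so \eqref{main} gives the conclusion of \cite[Theorem~2]{tang}. That theorem also assumes uncorrelated noise, primitive matrices $\bC_k$, and $\max_j c^j_{k+1}/c^j_k\le\ol\xi<1/\eta$, where $c_k$ is the Perron--Frobenius left eigenvector of $\bC_k$. None of these conditions is used here. The decay rate obtained there is $\eta\ol\xi$. For eigenvectors of unit sum one has $\ol\xi\ge1$, so the rate $\eta$ is at least as good.
\end{remark}

\section{Counterexamples}

Two examples explain the form of Theorem~\ref{t2}. In both, three nodes lie on the path $1$--$2$--$3$ and no packet is lost, so the Metropolis rule of \cite[(32)]{tang} gives
\[
\bC_k=\frac13\begin{bmatrix}2&1&0\\1&1&1\\0&1&2\end{bmatrix}.
\]
The sensors are linear and the channel is ideal: $\bm\beta^i_k=\bI_m$, $\vartheta^i_k=1$ and $\varepsilon^i_k=0$. We take $\bQ_k=\bP_0=\bI_n$, $\cR^i_k=\bI_m$ and zero initial errors, and we let all $\bw_k$ and $\nu^i_k$ be independent standard Gaussian vectors. Assumptions~1--4 of \cite{tang} hold in both examples, with zero channel-error covariance, and the eigenvector condition holds with $\ol\xi=1$.

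\subsection{The Covariance Bound Cannot Be Omitted}

Let $m<n$ and $\ol f\ge1$, and take $\bF_k=\ol f\bI_n$ and $\cH^i_k=[\,\bI_m\ \ \mathbf{0}\,]$. All covariance matrices remain diagonal, and the last coordinate of the estimate is never corrected. At every node, the last coordinate of the error is therefore that of $\sum_{t=0}^{k-1}\ol f^{\,k-1-t}\bw_t$, whose variance is at least $k$. The last diagonal entry of $\hbP^i_{k|k}$ is also at least $k$.

Hence Theorems~1 and~2 of \cite{tang} fail in this example. The step responsible is \cite[(53)]{tang}, where the rank-$m$ matrix $\bP\bH^{\tp}(\bH\bP\bH^{\tp})^{-1}\bH\bP$ is replaced by $\bP$. In terms of $m$, $n$ and $\ol f$, Assumptions~\ref{a1}--\ref{a3} alone thus guarantee mean-square boundedness exactly when $m=n$ or $\ol f<1$.

\subsection{The Form of the Innovation Matters}

In \eqref{locx}, as in \cite[(41)]{tang}, node $i$ compares $\bz^j_k$ with its own prediction. The algorithm printed in \cite[(29)]{tang} uses the sender's innovation $\bz^j_k-\cH^j_k\hbx^j_{k|k-1}$ instead. The stability theorem does not extend to that variant.

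To see this, take $m=n=1$, $\bF_k=4$ and $\cH^i_k=1$. By symmetry, nodes $1$ and $3$ have the same deterministic local covariance $p_k$, and $0<p_k<1/2$ because each uses two measurements. The process noise and the contributions of node $2$ cancel in $D_k=\tbx^1_{k|k}-\tbx^3_{k|k}$, which leaves
\[
D_k=\tfrac23\big[4(1-p_k)D_{k-1}-p_k(\nu^1_k-\nu^3_k)\big].
\]
Thus $\E\{D_1^2\}>0$ and $\E\{D_k^2\}\ge\frac{16}{9}\E\{D_{k-1}^2\}$, so the error diverges. With the update \eqref{locx}, the same system has bounded mean-square error by Theorem~\ref{t2}.

\section{Conclusion}

For the linearized DUKF-Fc recursion with bounded coefficients and bounded covariance, one scalar recursion controls the errors of all nodes along every sample path. If the noise has bounded second moment, exponential boundedness in mean square follows for arbitrary row-stochastic weights and arbitrary noise correlations. The covariance bound is automatic when $m=n$ or $\ol f<1$. For range-only tracking with random packet loss it has to be checked separately, and finding a suitable observability condition for that setting is left open.

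\end{document}
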